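# The Exact Cost of Statistical Verification for Gaussian Projection Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

How many private examples are needed to check an untrusted prover's claim that a predictor is nearly optimal? Consider rules of a fixed number of Gaussian projections, with completeness under Massart noise and soundness for all labels. Chen (2026) showed that the answer has order $1$, $\sqrt d$ or $d$ at sufficiently small accuracy and constant confidence.

We determine the leading constants in both dimension-dependent regimes. At all but countably many accuracies in these regimes, the optimal cost is asymptotic to $4\sqrt{d\log(1/\delta)}/\kappa_*(\varepsilon)$ or to $d/\lambda_*(\varepsilon)$, for two explicit variational quantities. We also locate the accuracies at which the regime changes, obtain the optimal dependence on confidence, and allow an arbitrary family of competitors. This last extension produces a fourth regime, in which verification is impossible. One message from a sample-only prover attains every upper bound, and interaction and improper outputs cannot improve the constants. For halfspaces at the upper critical noise level, the coefficient of $\sqrt d$ has order $\varepsilon^{-5/3}$.

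## 1 Introduction

A verifier that accepts a proposed classifier must be confident that no much better one depends on directions it has not examined. Chen [Che26] showed that the dimension exponent of this task is decided by two questions. Can an adversary hide an improvement without changing the conditional error rate? Can it also leave the conditional first moments unchanged?

We assign a price to each hidden improvement, namely the number of samples needed to detect it. Asymptotically, verification costs exactly the largest of these prices. No constant factor is lost because the Massart noise function is unknown, because there are infinitely many competitors, or because dishonest labels may depend on all $d$ coordinates.

### 1.1 Exact constants and their consequences

**Theorem 1.1 (informal).** *Fix a totally bounded family of target rules on $\mathbb R^k$, any family of competing rules containing it, and a Massart bound $0<\eta<1/2$. Put $L=\log(1/\delta)$. There are explicit thresholds $\Gamma_\infty\le\Gamma_1\le\Gamma_0$ for which the optimal number of private samples in high dimension is as follows.*

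| accuracy | order in $d,\delta$ | leading term as $d\to\infty$, then $\delta\to0$ |
|---|---|---|
| $\varepsilon>\Gamma_0$ | $O(L)$ | |
| $\Gamma_1<\varepsilon<\Gamma_0$ | $\Theta(\sqrt{dL}+L)$ | $4\sqrt{dL}/\kappa_*(\varepsilon)$ |
| $\Gamma_\infty<\varepsilon<\Gamma_1$ | $\Theta(d+L)$ | $d/\lambda_*(\varepsilon)$ |
| $\varepsilon<\Gamma_\infty$ | infinite | |

*The last column holds at continuity points of the monotone functions $\kappa_*,\lambda_*$.*

The formal statement is Theorem 3.1. When the two families coincide, $\Gamma_\infty=0$, and taking $\varepsilon$ small recovers the classification in [Che26, Theorem 3.1].

**The square-root coefficient is bounded independently of the family's entropy.** It is at most $64\sqrt k/(\eta(\varepsilon-\Gamma_1)^2)$ for every family (Proposition 3.6).

**Critical noise changes the accuracy exponent.** The sharp accuracy dependence at the halfspace noise thresholds was left undetermined in [Che26]. At the threshold between $\sqrt d$ and $d$, the coefficient of $\sqrt d$ has order $\varepsilon^{-5/3}$. The inverse-linear bound that holds below this threshold therefore fails at it (Corollary 3.2).

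**The protocol is different.** The prover tells the verifier how to add label noise that makes the honest error rate look constant. Added noise can only make the candidate look worse, so the verifier need not trust this advice. Weak compactness then reduces soundness to finitely many tests, each optimal for one hidden improvement.

### 1.2 Relation to prior work

PAC verification was introduced in [GRSY21] and developed in [MS26, BDFP26]. The closest results are the following.

| work | task | labels | conclusion |
|---|---|---|---|
| [Che26] | verification | arbitrary | exponent of $d$ at small accuracy |
| [GKSV26] | testable halfspace learning | arbitrary | polynomial samples and time |
| [BKM+19, AMB+18] | Bayesian inference | one known finite-rank model | limiting free energy |
| this paper | verification | arbitrary | thresholds and leading constants |

The model, conditional error allocations and the random-frame alternatives are from [Che26]. Simulating the honest prover at a null is standard [CG18, MS26].

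The free-energy formula behind $\lambda_*$ is not a contribution of this paper. It is due to [BKM+19] in rank one and to [AMB+18] in finite rank. The latter states it for product priors under a technical assumption, and notes that later methods circumvent the assumption. Appendix C proves the Haar-prior version we need, following the Hamilton–Jacobi approach of [Mou20, CX21]. What we add is a test that attains the resulting threshold for arbitrary labels.

Our noise completion is a multiaccuracy boosting argument [TTV09, HKRR18]. Extracting influential directions after smoothing follows [DMN21]; see [DIKM26] for a related Gaussian partitioning method. Quadratic statistics for dense alternatives are classical [ITV10, KV18]. The lower bounds use an $L^2$ likelihood approximation in the style of [Jan95], and a passage from small overlap to contiguity in the style of [EKJ20].

## 2 Model and Preliminaries

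Let $\mathcal F\subseteq\mathcal C$ be nonempty families of Borel maps $\mathbb R^k\to\{-1,1\}$, with $\mathcal F$ totally bounded in Gaussian $L^2$. Nothing is assumed about $\mathcal C$. A *frame* is a matrix with orthonormal columns. For a $d\times k$ frame $W$, put $h_{g,W}(x)=g(W^\top x)$. Features are $X\sim N(0,I_d)$, the risk is $\operatorname{err}(h)=\mathbb P(h(X)\ne Y)$, and $\mathrm{OPT}=\inf_{g\in\mathcal C,W}\operatorname{err}(h_{g,W})$.

**Definition 2.1.** A verifier rejects or outputs a predictor. An output is *correct* if its risk is at most $\mathrm{OPT}+\varepsilon$.

- *Soundness:* for every label law and every prover, an incorrect output has probability at most $\delta$.
- *Completeness:* if $\mathbb P(Y\neq h_{f,W}(X)\mid X)\le\eta$ for some $f\in\mathcal F$ and some $W$, the honest prover obtains a correct output with probability at least $1-\delta$.

Let $m=m(d,\varepsilon,\delta)$ be the least worst-case number of verifier samples. The minimum allows arbitrary interaction, improper outputs, and an honest prover who knows the law. The case $\mathcal C=\mathcal F$ is the setting of [Che26].

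**Notation.** Put $p=d-k$, $L=\log(1/\delta)$ and $\sigma^2=\eta(1-\eta)$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_2$ for the Gaussian $L^2$ norm. The normal density and upper tail are $\varphi$ and $\overline\Phi$, and $\mathrm{kl}$ is binary relative entropy. The noise operator is $T_cy(x)=\mathbb E\,y(cx+\sqrt{1-c^2}X')$. It is compact in each fixed dimension when $0<c<1$.

**Nets.** We use two facts from [Che26, Lemma A.6 and the proof of Theorem A.5]. Over a totally bounded family, the disagreement between $h_{f,W}$ and $h_{f,W'}$ tends to zero with $|W-W'|$, uniformly in $f$ and $d$. Also, under the completeness promise, $O(d+L)$ samples produce $f\in\mathcal F$ and $V$ such that $h_{f,V}$ is within any fixed positive disagreement of the target, with probability $1-\delta$.

**Haar overlaps.** For independent uniform $p\times r$ frames with $p>2r$, the overlap $C=N^\top N'$ has density proportional to $\det(I-C^\top C)^{(p-2r-1)/2}$ on $\|C\|\le1$ [Eat89]. Rescale by $\sqrt p$ and use $\det(I-C^\top C)\le e^{-|C|^2}$. Dominated convergence shows that the normalizing factor is $\Theta(p^{r^2/2})$, that $\sqrt p\,C$ converges to a standard Gaussian matrix, and that
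$$\mathbb E\,e^{\theta p|C|^2/2}\longrightarrow(1-\theta)^{-r^2/2}\qquad(\theta<1).\tag{2.1}$$

## 3 The Exact Classification

A *channel of rank $r$* is a Borel map $e:\mathbb R^k\times\mathbb R^r\to[0,1]$, evaluated at independent standard Gaussians $(U,G)$. The rank is $k$ unless stated otherwise. An *allocation* is a channel with $\mathbb E[e\mid U]=\eta$.

For a $k\times k$ contraction $A$, put $B_A=(I-A^\top A)^{1/2}$. Define
$$\mathcal D=\big\{\mathbf 1\{g(A^\top U+B_AG)\ne f(U)\}:f\in\mathcal F,\ g\in\mathcal C,\ \|A\|\le1\big\},\qquad \operatorname{gain}(e)=\sup_{D\in\mathcal D}\mathbb E[(2e-1)D].$$
If $f(U)$ errs with conditional probability $e$, then $\mathbb E[(2e-1)D]$ is the improvement achieved by the corresponding competitor.

Write $b=(e-\eta)/\sigma$ and $\mu_e(U)=\mathbb E[Gb\mid U]$. For symmetric $0\preceq Q\preceq I$, let $e_Q(u,z)=\mathbb E\,e(u,Q^{1/2}z+(I-Q)^{1/2}G')$, and define $b_Q$ in the same way. Set
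$$\Psi_e(Q)=\mathbb E\,\mathrm{kl}(e_Q\,\|\,\eta),\qquad H(Q)=-\tfrac12\big(\operatorname{tr}Q+\log\det(I-Q)\big).$$
The two measures of detectability of an allocation are
$$\kappa(e)=\big|\mathbb E[\mu_e\mu_e^\top]\big|,\qquad\lambda(e)=\sup_{0\preceq Q\prec I,\ Q\neq0}\frac{\Psi_e(Q)}{H(Q)}.$$
Let $\kappa_*(\varepsilon)$ and $\lambda_*(\varepsilon)$ be their infima over allocations of gain greater than $\varepsilon$. Both are nondecreasing in $\varepsilon$, and $\varepsilon-$ denotes a left limit. The thresholds are
$$\Gamma_0=\sup_e\operatorname{gain}(e),\qquad\Gamma_1=\sup_{e:\ \mu_e=0}\operatorname{gain}(e),\qquad\Gamma_\infty=\eta-\inf_{\bar D\in\overline{\mathcal D}}\mathbb E|\bar D-\eta|.$$
Here $e$ ranges over allocations and $\overline{\mathcal D}$ is the weak $L^2$ closure. For $\mathcal C=\mathcal F$, the first two are $\sup J_0$ and $\sup J_1$ of [Che26].

**Theorem 3.1 (Exact classification).** *Fix $\mathcal F,\mathcal C,k,\eta$ and $\varepsilon>0$. The following order bounds hold for all sufficiently large $d$, uniformly over $0<\delta\le1/4$.*

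1. *If $\varepsilon>\Gamma_0$, then $m=O(L)$.*
2. *If $\Gamma_1<\varepsilon<\Gamma_0$, then $m=\Theta(\sqrt{dL}+L)$, and*
$$\frac4{\kappa_*(\varepsilon)}\le\liminf_{\delta\to0}\liminf_{d\to\infty}\frac m{\sqrt{dL}}\le\limsup_{\delta\to0}\limsup_{d\to\infty}\frac m{\sqrt{dL}}\le\frac4{\kappa_*(\varepsilon-)}.$$
3. *If $\Gamma_\infty<\varepsilon<\Gamma_1$, then $m=\Theta(d+L)$. Along every sequence with $d\to\infty$, $\delta\to0$ and $L=o(d)$,*
$$\frac1{\lambda_*(\varepsilon)}\le\liminf\frac md\le\limsup\frac md\le\frac1{\lambda_*(\varepsilon-)}.$$
4. *If $\varepsilon<\Gamma_\infty$, then $m=\infty$ for every $d\ge3k$.*

*The upper bounds are attained by proper one-message protocols whose honest prover uses $O(d+L)$ independent samples.*

This section proves the upper bounds, using tests constructed in Appendix A. Appendix B proves the lower bounds.

### 3.1 Worked examples: critical halfspaces and four regimes

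For halfspaces, [Che26] identifies noise levels $\eta_c<\eta_\dagger$ such that the small-accuracy cost is $\Theta(\sqrt d)$ for $\eta\in(\eta_c,\eta_\dagger]$ and $\Theta(d)$ above $\eta_\dagger$. Appendix D evaluates our coefficients.

**Corollary 3.2.** *Let $k=1$ and $\mathcal F=\mathcal C=\{\operatorname{sign}\}$. As $\varepsilon\downarrow0$, with constants depending on $\eta$:*

| noise | leading coefficient |
|---|---|
| $\eta_c<\eta<\eta_\dagger$ | $1/\kappa_*(\varepsilon)=\Theta(\varepsilon^{-1})$ |
| $\eta=\eta_\dagger$ | $1/\kappa_*(\varepsilon)=\Theta(\varepsilon^{-5/3})$ |
| $\eta_\dagger<\eta<1/2$ | $1/\lambda_*(\varepsilon)=\Theta(\varepsilon^{-1})$ |

All four regimes can occur for one pair of families. Take $k=1$ and $\mathcal F=\{-1\}$. Let $\mathcal C$ consist of two threshold rules, with positive sets of masses $\eta$ and $\eta/2$, and all rules whose positive set lies in a fixed set $S$ of mass $0<q<\eta/2$.

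The choice $e=D$ at $A=0$ for the first threshold gives $\Gamma_0=\eta$. The symmetric two-tail allocation for the second gives $\Gamma_1\ge\eta/2$. A gain close to $\eta$ forces $e$ to be close to a halfspace indicator of mass $\eta$, whose first moment is bounded away from zero. Hence $\Gamma_1<\eta$. Finally, the weak limit $\eta\mathbf 1_S$ gives $\Gamma_\infty\ge\eta q$. Every non-Boolean weak limit has mean at most $q$, and Boolean limits contribute at most zero, so $\Gamma_\infty\le q$.

### 3.2 Weak limits of allocations

By Jensen's inequality, $\Psi_e(Q)$ is nondecreasing in $Q$. It is also continuous in $Q$, and convex and $L^2$-continuous in $e$. For an allocation and $Q\prec I$, it equals the mutual information between a Bernoulli$(e(U,G))$ bit and $(U,R^{1/2}G+G')$, where $R=Q(I-Q)^{-1}$. Pinsker's inequality and the bound $\mathrm{kl}\le\chi^2$ give
$$2\sigma^2\|b_Q\|_2^2\le\Psi_e(Q)\le\|b_Q\|_2^2.\tag{3.1}$$
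Also $H(Q)\ge|Q|^2/4$, and $H(Q)=|Q|^2/4+O(|Q|^3)$ near zero.

**Lemma 3.3 (Small overlaps).** *Let $e$ be an allocation. If $\mu_e\ne0$, then $\lambda(e)=\infty$. If $\mu_e=0$, then $\lambda(e)\le4\|b\|_2^2\le4$, and there is a quadratic form $0\le q_e(Q)\le|Q|^2$ on $Q\succeq0$ such that, uniformly in $e$,*
$$\|b_Q\|_2^2=q_e(Q)+O(|Q|^3),\qquad\Psi_e(Q)=\tfrac12q_e(Q)+O(|Q|^3).$$

*Proof.* We have $\mathbb E[b^2\mid U]\le1$. Expand $b$ in Hermite polynomials of $G$. Degree $j$ contributes to $\|b_Q\|_2^2$ a homogeneous polynomial of degree $j$ in $Q$, at most $\|Q\|^j$ times its squared norm. A nonzero linear part makes $\Psi_e(\rho I)/H(\rho I)$ diverge as $\rho\to0$.

Otherwise only degrees $j\ge2$ occur, which gives the bound on $\lambda$ and the first expansion. Hypercontractivity, conditional on $U$, gives $\mathbb E|b_Q|^3\le(2\|Q\|)^3$ for $\|Q\|\le1/2$. Now use $\mathrm{kl}(\eta+\sigma x\|\eta)=x^2/2+O(|x|^3)$. ∎

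**Lemma 3.4 (Repair).** *Every channel $e$ is within $L^2$ distance $(\mathbb E|\bar e-\eta|)^{1/2}$ of an allocation, where $\bar e=\mathbb E[e\mid U]$. Every allocation is within $2\sigma\|\mu_e\|_2/\eta$ of an allocation with $\mu=0$.*

*Proof.* Where $\bar e>\eta$, multiply $e$ by $\eta/\bar e$. Where $\bar e<\eta$, multiply $1-e$ by $(1-\eta)/(1-\bar e)$. The change is at most one in absolute value and has $L^1$ norm $\mathbb E|\bar e-\eta|$.

For the second claim, work where $\mu_e\ne0$. The channel $\eta(1-\operatorname{sign}(\mu_e\cdot G))$ has conditional mean $\eta$ and first moment $-\eta\sqrt{2/\pi}\,\mu_e/|\mu_e|$. Mix it into $e$ with weight $\sigma|\mu_e|/(\sigma|\mu_e|+\eta\sqrt{2/\pi})$. ∎

Let $\mathcal B_\varepsilon$ be the weak closure of the set of all channels with gain greater than $\varepsilon$. It is weakly compact and metrizable. Gain can be lost in a weak limit. The next lemma shows that such limits are nevertheless no harder to detect than allocations that do have large gain.

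**Lemma 3.5 (Closure).** *If $e\in\mathcal B_\varepsilon$ is an allocation, then $\kappa(e)\ge\kappa_*(\varepsilon-)$ and $\lambda(e)\ge\lambda_*(\varepsilon-)$. In particular $\varepsilon\le\Gamma_0$.*

*Proof.* Fix $\varepsilon'<\varepsilon$. Take $e_n\rightharpoonup e$ with gain greater than $\varepsilon$, witnessed by $(f_n,g_n,A_n)$. We may assume $A_n\to A$.

*Tilting the anchor.* For $c^2+s^2=1$ with $0<c<1$, and an independent Gaussian $U_0$, put
$$U'=cU+sU_0,\qquad U''=sU-cU_0,\qquad S=(U'',G).$$
Then $U'$ and $S$ are independent standard Gaussians. Choose $c$ so close to one that $\mathbb P(f(U)\ne f(U'))\le(\varepsilon-\varepsilon')/2$ for all $f\in\mathcal F$. We have
$$A_n^\top U+B_{A_n}G=cA_n^\top U'+B_{cA_n}P_nS,\qquad P_n=B_{cA_n}^{-1}[\,sA_n^\top,\ B_{A_n}].$$
The matrices $P_n$ have orthonormal rows and converge to some $P=[P^{(1)},P^{(2)}]$. Define channels $e_n'=\mathbb E[e_n\mid U',P_nS]$ and $e'=\mathbb E[e\mid U',PS]$. The triple $(f_n,g_n,cA_n)$ shows that $\operatorname{gain}(e'_n)>(\varepsilon+\varepsilon')/2$.

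*The limit is no more detectable than $e$.* Since $\mathbb E[b\mid U]=0$, the channel $e'$ is an allocation and $\mu_{e'}=P^{(2)}\mathbb E[\mu_e(U)\mid U']$. Jensen's inequality in the semidefinite order gives $\kappa(e')\le\kappa(e)$.

In the information interpretation of $\Psi_{e'}(Q)$, also reveal $U''$. What remains is an observation of $U$, together with a Gaussian observation of $G$ with matrix $\tilde R=P^{(2)\top}RP^{(2)}$. The ordered eigenvalues of $\tilde R$ are at most those of $R$. With $\tilde Q=\tilde R(I+\tilde R)^{-1}$, we obtain $\Psi_{e'}(Q)\le\Psi_e(\tilde Q)$ and $H(\tilde Q)\le H(Q)$. Hence $\lambda(e')\le\lambda(e)$.

*Convergence.* Given $U'$, the pair $(U,G)$ has a density. Bounded weak convergence therefore gives $\mathbb E[(e_n-e)\pi(S)\mid U']\to0$ pointwise for every polynomial $\pi$, and dominated convergence gives the same in $L^2$. So each conditional Hermite coefficient of $e'_n$ converges in $L^2$ to that of $e'$.

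Lemma 3.4 supplies allocations $\hat e_n$ with $\|\hat e_n-e'_n\|_2\to0$. Eventually they have gain greater than $\varepsilon'$, and $\kappa(\hat e_n)\to\kappa(e')$. Thus $\kappa_*(\varepsilon')\le\kappa(e)$.

For $\lambda$ we may assume $\mu_e=0$. Then $\mu_{e'}=0$, and Lemma 3.4 lets us arrange $\mu_{\hat e_n}=0$. Truncating Hermite expansions shows that $\Psi_{\hat e_n}/H\to\Psi_{e'}/H$ uniformly on $\zeta\le\|Q\|\le1-\zeta$. For $\|Q\|>1-\zeta$, the ratio is at most $\log(1/\eta)/H(Q)$, which tends to zero with $\zeta$. For $\|Q\|<\zeta$, Lemma 3.3 puts it within $O(\zeta)$ of its value at $\zeta Q/\|Q\|$. Hence $\limsup\lambda(\hat e_n)\le\lambda(e')$, and $\lambda_*(\varepsilon')\le\lambda(e)$. ∎

**Proposition 3.6 (Thresholds).** *We have $0\le\Gamma_\infty\le\Gamma_1\le\Gamma_0$, and $\Gamma_\infty=0$ if $\mathcal C$ is totally bounded. Moreover:*

- *$\kappa_*(\varepsilon)\le1$ for $\varepsilon<\Gamma_0$, and $\kappa_*(\varepsilon)\ge\eta(\varepsilon-\Gamma_1)^2/(16\sqrt k)$ for $\varepsilon>\Gamma_1$.*
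- *$\lambda_*(\varepsilon)\le4$ for $\varepsilon<\Gamma_1$. It is positive for $\varepsilon>\Gamma_\infty$ and zero for $\varepsilon<\Gamma_\infty$.*

*Proof.* The upper bounds follow from $|\mu_e|\le1$ and Lemma 3.3. For an allocation, Lemma 3.4 gives $\operatorname{gain}(e)\le\Gamma_1+4\sigma\|\mu_e\|_2/\eta$. Together with $\kappa(e)\ge\|\mu_e\|_2^2/\sqrt k$, this gives the lower bound on $\kappa_*$.

Suppose allocations $e_n$ have gain greater than $\varepsilon$, witnessed by $D_n$, and $\lambda(e_n)\to0$. By (3.1) all Hermite coefficients of $e_n-\eta$ tend to zero, so $e_n\rightharpoonup\eta$. Pass to a subsequence with $D_n\rightharpoonup\bar D$. Since $\mathbb E[(2e_n-1)D_n]=\eta-\mathbb E|e_n-D_n|$, weak lower semicontinuity gives $\varepsilon\le\Gamma_\infty$.

Conversely, let $\varepsilon<\varepsilon''<\eta-\mathbb E|\bar D-\eta|$, where $D_n\rightharpoonup\bar D$. With $0/0=0$, put
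$$e_n=\frac{\min(\eta,\bar D)}{\bar D}D_n+\frac{(\eta-\bar D)_+}{1-\bar D}(1-D_n).$$
Then $e_n\rightharpoonup\eta$ and $\mathbb E[(2e_n-1)D_n]\to\eta-\mathbb E|\bar D-\eta|$. So the constant $\eta$ lies in $\mathcal B_{\varepsilon''}$, and Lemma 3.5 gives $\lambda_*(\varepsilon)=0$. By Lemma 3.3 this also implies $\Gamma_\infty\le\Gamma_1$.

For Boolean $D$ we have $\eta-\mathbb E|D-\eta|=-(1-2\eta)\mathbb ED$, and $0\in\mathcal D$. If $\mathcal C$ is totally bounded, so is $\mathcal D$, and all its weak limits are Boolean. ∎

### 3.3 Noise completion and the protocol

**Lemma 3.7 (Noise completion).** *Let $E_0$ be a bit with $y_0(X)=\mathbb E[E_0\mid X]$ and $\|(y_0-\eta)_+\|_2\le\tau$. Let $\mathcal T$ be a subset of the unit ball of $L^2$ containing a $\tau$-net of size $M$. From $O_\tau(\log M+L)$ samples one can find, with probability $1-\delta$, a function $t:\mathbb R^d\to[0,1]$ such that $y=y_0+(1-y_0)t$ satisfies*
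$$|\mathbb E[(y-\eta)\phi]|\le5\tau\qquad\text{for all }\phi\in\mathcal T.$$

*Proof.* Put $t_*=(\eta-y_0)_+/(1-y_0)\in[0,1]$. Then $y-\eta=(1-y_0)(t-t_*)+(y_0-\eta)_+$.

Start from $t=0$. In each round, use median-of-means on a fresh batch to estimate $\mathbb E[(E_0+(1-E_0)t-\eta)\phi]$ within $\tau$ for all net elements. Stop if all estimates are at most $3\tau$ in absolute value. The conclusion then holds.

Otherwise a net element $\phi$, after a possible sign change, satisfies $\mathbb E[(1-y_0)(t-t_*)\phi]>\tau$. Replace $t$ by $t-\tau\phi$, clipped to $[0,1]$. The potential $\mathbb E[(1-y_0)(t-t_*)^2]\in[0,1]$ drops by more than $\tau^2$. So $\tau^{-2}+1$ rounds suffice. ∎

**The protocol.** The prover sends $f\in\mathcal F$, a frame $V$, and a Borel function $t:\mathbb R^d\to[0,1]$. The verifier rotates coordinates so that $X=(U,Z)$, with $U=V^\top X$ and $Z\in\mathbb R^p$. For each fresh example it forms
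$$E=\max\{\mathbf 1\{Y\ne f(U)\},\ \mathrm{Bernoulli}(t(X))\}.$$
It outputs $h_{f,V}$ unless one of the tests below rejects. Write $y(X)=\mathbb E[E\mid X]$. For a frame $N$ in $\mathbb R^p$, write $y_N$ for the channel $\mathbb E[y\mid U,N^\top Z]$.

A *local test at a channel $e$* consists of a weak neighborhood $\mathcal O$ of $e$, a tolerance $\tau>0$, a class $\mathcal T$ in the unit ball of $L^2$, and a procedure. The class has nets of size $e^{O(d)}$ at every fixed scale and does not depend on $\delta$. The neighborhood and tolerance depend on neither $d$ nor $\delta$. With probability $1-\delta$, the procedure must

- reject if $y_N\in\mathcal O$ for some $p\times k$ frame $N$;
- accept if $|\mathbb E[(y-\eta)\phi]|\le\tau$ for all $\phi\in\mathcal T$.

**Proposition 3.8 (Local tests).**

1. *If $e$ is not an allocation, it has a local test using $O(L)$ samples.*
2. *If $e$ is an allocation with $\kappa(e)>0$, and $\zeta>0$, it has a local test using $O(\sqrt{pL}+L)$ samples. With the same $\mathcal O,\tau,\mathcal T$, for each fixed $\delta$ and all large $p$, $\lceil(4+\zeta)\sqrt{pL}/\kappa(e)\rceil$ samples suffice.*
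3. *If $e$ is an allocation with $\alpha\lambda(e)>1$, it has a local test using $\lfloor\alpha p\rfloor$ samples with error $e^{-cp}$, for some $c>0$ and all large $p$.*

*Proof of the upper bounds in Theorem 3.1.* By Lemma 3.5 and Proposition 3.6, every point of $\mathcal B_\varepsilon$ has a local test. If $\varepsilon>\Gamma_0$, part 1 always applies. If $\varepsilon>\Gamma_1$, part 1 or part 2 applies, with $\kappa(e)\ge\kappa_*(\varepsilon-)>0$. If $\varepsilon>\Gamma_\infty$, part 1 or part 3 applies, for any fixed $\alpha>1/\lambda_*(\varepsilon-)$.

Choose a finite subcover with $J$ members. It does not depend on $d$ or $\delta$. Run all $J$ tests on the same sample, each with error $\delta/(2J)$. The cost is the largest individual cost. Letting $\zeta\downarrow0$ and $\alpha\downarrow1/\lambda_*(\varepsilon-)$ gives the stated constants. For arbitrary $\delta$ in the linear regime, repeat the tests of part 3 $O(1+L/p)$ times and take majorities.

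For soundness, suppose some $h_{g,W}$ improves on $h_{f,V}$ by more than $\varepsilon$. Polar decomposition gives $W^\top X=A^\top U+B_AN^\top Z$ for a frame $N$. Since $y$ dominates the candidate's conditional error probability, $\operatorname{gain}(y_N)>\varepsilon$. Thus $y_N\in\mathcal B_\varepsilon$, and one of the tests rejects with probability at least $1-\delta$.

For completeness, fix $\tau'>0$ with $\tau'^2\le\varepsilon$ and with $5\tau'$ below all $J$ tolerances. The prover learns a candidate within disagreement $\tau'^2$ of the target. This candidate is correct, because the target is a Bayes rule. Its conditional error exceeds $\eta$ only on the disagreement set. The prover applies Lemma 3.7 to the union of the $J$ classes, after which every test accepts. Give each of the prover's two steps failure probability $\delta/4$. Together they use $O(d+L)$ samples. ∎

## 4 Conclusion

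In both dimension-dependent regimes, verification has the same leading constant as detecting the least visible improving allocation. We have not treated the three accuracies $\varepsilon=\Gamma_j$ or the constant in the dimension-free regime. At jumps of $\kappa_*$ or $\lambda_*$, our bounds are the two one-sided values. The dimension at which the asymptotics begin depends on the fixed parameters through a compactness argument. We make no claim about running time.

## A Local tests

This appendix proves Proposition 3.8. Put $\xi=(E-\eta)/\sigma$.

### A.1 Conditional means

Suppose $e$ is not an allocation. Let $\phi=\operatorname{sign}(\mathbb E[e\mid U]-\eta)$ and $a=\mathbb E[(e-\eta)\phi]>0$. Take $\mathcal O=\{y:\mathbb E[(y-\eta)\phi]>2a/3\}$, $\mathcal T=\{\phi\}$ and $\tau=a/3$. Compare the empirical mean of $(E-\eta)\phi(U)$ with $a/2$. Hoeffding's inequality proves part 1.

### A.2 The square-root test

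Let $\mu=\mu_e$, so that $|\mu|\le1$, and let $\kappa=\kappa(e)$. For any law of $E$ given $X$, put
$$W=\xi Z\mu(U)^\top,\qquad B=\mathbb EW,\qquad\Sigma=\mathbb E[\xi^2\mu\mu^\top],\qquad\hat S=\frac1{n(n-1)}\sum_{i\ne j}\langle W_i,W_j\rangle.$$
For $|\Theta|=1$ we have $|\langle\Theta,W\rangle|\le|Z^\top\Theta\mu(U)|/\sigma$. Thus $W$ is subgaussian and $|B|=O(1)$, uniformly in the law and in $p$.

**Lemma A.1.** *Along any sequence of laws with $p\to\infty$, $n/\sqrt p\to s>0$ and $\Sigma\to\Sigma_\infty$, the difference $\hat S-|B|^2$ converges in distribution to $N(0,2|\Sigma_\infty|^2/s^2)$.*

*Proof.* The linear term in the Hoeffding decomposition has variance $O(1/n)$. The degenerate term has kernel $h=\langle W-B,W'-B\rangle$.

The covariance $\Omega$ of $W$ is $\Sigma\otimes I_p$ plus a matrix of Frobenius norm $O(1)$. Indeed, the entries of $\mathbb E[\xi^2\mu_i\mu_j(ZZ^\top-I)]$ are, up to bounded factors, Hermite coefficients of a bounded function, so Bessel's inequality applies. Hence
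$$\mathbb Eh^2=\operatorname{tr}\Omega^2=p|\Sigma|^2+O(\sqrt p),\qquad\operatorname{tr}\Omega^4=O(p),\qquad\mathbb Eh^4=O(p^2).$$
If $\Sigma_\infty=0$, the variance tends to zero. Otherwise $(\operatorname{tr}\Omega^4+n^{-1}\mathbb Eh^4)/(\mathbb Eh^2)^2\to0$. This is the condition of [Hal84, Theorem 1], under which $\sum_{i<j}h(W_i,W_j)$ is asymptotically normal with variance $n^2\mathbb Eh^2/2$. ∎

For small $\beta>0$, let $\mathcal O$ consist of the channels under which
$$|\mathbb E[\xi G\mu^\top]|^2>(1-\beta)\kappa^2,\qquad|\Sigma|<(1+\beta)\kappa.$$
Both expectations are affine and weakly continuous in the channel. At $e$, both equal $\mathbb E\mu\mu^\top$. If $y_N\in\mathcal O$, then $|B|^2\ge|N^\top B|^2>(1-\beta)\kappa^2$.

Let $\mathcal T$ consist of the entries of $\mu\mu^\top$ and the functions $Z^\top\Theta\mu(U)$ with $|\Theta|=1$. For small $\tau$, the acceptance condition implies $|B|^2\le\beta\kappa^2$ and $|\Sigma|\le(1+\beta)\kappa$.

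Reject when $\hat S>\kappa^2/2$. Applying Lemma A.1 along subsequences, the worst-case error has limit superior at most
$$\overline\Phi\left(\frac{(1/2-\beta)\kappa s}{\sqrt2(1+\beta)}\right).$$
This is less than $\delta$ when $s=(4+\zeta)\sqrt L/\kappa$ and $\beta$ is small in terms of $\zeta$.

For the bound uniform in $\delta$, replace $\hat S$ by the inner product of two independent sample means. We have
$$\langle\bar W,\bar W'\rangle-|B|^2=\langle\bar W-B,B\rangle+\langle\bar W,\bar W'-B\rangle.$$
With probability $1-\delta$, subgaussian concentration gives $|\bar W|=O(1+\sqrt{(p+L)/n})$ and bounds the right side by $O(\sqrt{L/n}+\sqrt{L(p+L)}/n)$. So $n=O(\sqrt{pL}+L)$ suffices. This proves part 2.

### A.3 The linear test

For a channel $e$ of rank $r$ and a $p\times r$ frame $N$, let $P^e_N$ be the law of $(U,Z,E)$ with $\mathbb E[E\mid X]=e(U,N^\top Z)$. Let $P_0$ be the law with $\mathbb E[E\mid X]=\eta$. Define
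$$\Lambda_n^e=\mathbb E_N\frac{d(P_N^e)^{n}}{dP_0^{n}},\qquad v_e(\alpha)=\max_{0\preceq Q\prec I}\big[\alpha\Psi_e(Q)-H(Q)\big],$$
where $N$ is uniform. By Proposition C.1, $\log\Lambda_n^e$ has mean $pv_e(\alpha)+o(p)$ under $P_N^e$ when $e$ is smooth and $n=\lfloor\alpha p\rfloor$. The actual labels need not have finite rank, so we first process the data to bring them close to such a model.

**The test.** For $\beta\in(0,1)$, put $c=1-\beta$, $s=\sqrt{1-c^2}$ and $\mathsf Sy=cT_cy+\beta\eta$. For $[0,1]$-valued $y$, the function $\mathsf Sy$ takes values in $[\beta\eta,1-\beta\eta]$, is $1/s$-Lipschitz, and has bounded derivatives of each order.

Since $\alpha\lambda(e)>1$, there are $Q$, $\beta$ and $v>0$ such that $e$ belongs to
$$\mathcal O=\{y:\alpha\Psi_{\mathsf Sy}(Q)-H(Q)>3v\}.$$
This set is weakly open because $T_c$ is compact. Below, $c_1$, $C_1$ and implicit constants depend only on $\alpha,\beta,\eta,v$. A small $\theta>0$ will be chosen last. Put $K=k+\lceil1/(s^2\theta)\rceil$, and fix a finite $\theta$-net $\mathcal N$ inside $\{\mathsf Sy:y\text{ a channel of rank }K\}$.

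Process each example independently as follows.

1. Replace $Z$ by $\chi Z/|Z|$, where $\chi$ is a fresh copy of $|Z|$.
2. Multiply the whole feature vector by $c$ and add $sX'$, where $X'=(U',Z')$ is a fresh standard Gaussian.
3. With probability $\beta$, replace $E$ by a fresh Bernoulli$(\eta)$ bit.

The result $(\tilde X,\tilde E)$ has standard Gaussian features, and its regression $\tilde y$ is in the range of $\mathsf S$. Reject if the processed sample has $\Lambda_n^{e'}\ge e^{vp}$ for some $e'\in\mathcal N$.

**Ideal data.** If the processed law were $P_0$, Markov's inequality would bound the rejection probability by $|\mathcal N|e^{-vp}$. Suppose instead that it were $P^{e'}_N$, with $e'\in\mathcal N$ and $v_{e'}(\alpha)>2v$. Changing one example changes $\log\Lambda_n^{e'}$ by $O(1)$, so Proposition C.1 and McDiarmid's inequality make acceptance exponentially unlikely. Both errors are at most $e^{-c_1p}$ for large $p$, and $c_1$ does not depend on $\theta$.

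**Lemma A.2 (Comparison).** *For all large $p$, every regression $y$ and $k$-frame $N$ admit a $K$-frame $N_1$ extending $N$ with the following property. Let $e'\in\mathcal N\cup\{\eta\}$ satisfy $\|e'-\mathsf Sy_{N_1}\|_2\le\theta$. Then every event $\mathcal A$ invariant under common rotations of the $\tilde Z_i$ satisfies*
$$\mathbb P(\mathcal A)\le e^{C_1\theta p}\,(P_{N_1}^{e'})^n(\mathcal A)^{1/2}.$$

*Proof.* The matrix $\mathbb E[\nabla_Z\tilde y\,\nabla_Z\tilde y^\top]$ has trace at most $1/s^2$. Choose $N_1$ so that its span contains all eigenvectors with eigenvalue above $\theta$. Write $Z=(Z_\parallel,Z_\perp)$ for the corresponding splitting. Then $\mathbb E[\nabla_\perp\tilde y\,\nabla_\perp\tilde y^\top]\preceq\theta I$.

Put $\Delta=\tilde y-e'(U,Z_\parallel)$ and $w=1/(e'(1-e'))$. Let a uniform $O\in SO(p-K)$ act on $Z_\perp$, and let $\bar P$ be the law of the processed sample after this common rotation. Multiplying likelihood ratios gives
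$$1+\chi^2\big(\bar P\,\|\,(P^{e'}_{N_1})^n\big)=\mathbb E_O(1+j(O))^n\le\mathbb E_Oe^{nj(O)},\qquad j(O)=\mathbb E[w\,\Delta(X)\Delta(OX)].\tag{A.1}$$

*Lipschitz constant of $j$.* For antisymmetric $A$, put $\Delta_1=\Delta\circ O^{-1}$. Gaussian integration by parts gives
$$\frac d{dt}j(e^{tA}O)\Big|_{t=0}=\mathbb E[w\Delta_1\langle\nabla_\perp\Delta,AZ_\perp\rangle]=\mathbb E[w\langle\nabla_\perp\Delta,A\nabla_\perp\Delta_1\rangle].$$
The Hessian term vanishes by antisymmetry. Since $\nabla_\perp\Delta=\nabla_\perp\tilde y$, the derivative is $O(\sqrt\theta\,|A|)$.

*Mean of $j$.* We have $\mathbb E_Oj=\mathbb E[w\bar\Delta^2]$, where $\bar\Delta=\mathbb E[\Delta\mid U,Z_\parallel,|Z_\perp|]$. Let
$$\phi=\mathbb E[\tilde y\mid U,Z_\parallel,|Z_\perp|]-\mathsf Sy_{N_1}.$$
This is a bounded, $2/s$-Lipschitz function of its three arguments, and
$$\|\phi\|_2^2=\mathbb E\big[(\tilde E-\mathsf Sy_{N_1}(\tilde U,\tilde Z_\parallel))\,\phi(\tilde U,\tilde Z_\parallel,|\tilde Z_\perp|)\big].$$
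In this expectation, replace $\tilde Z_\parallel$ by $cZ_\parallel+sZ'_\parallel$, and replace $|\tilde Z_\perp|$ by $\varrho=\big|c\chi Z_\perp/|Z_\perp|+sZ'_\perp\big|$. Both changes tend to zero in probability, uniformly in $y$, because $\chi/|Z|\to1$ and $\chi(1-|Z_\perp|/|Z|)\to0$.

By rotation invariance of $Z'_\perp$, the variable $\varrho$ is independent of $(\tilde E,X,U',Z'_\parallel)$. Also, $\mathsf Sy_{N_1}$ is exactly the regression of $\tilde E$ on $(\tilde U,cZ_\parallel+sZ'_\parallel)$. The modified expectation is therefore zero. Hence $\|\bar\Delta\|_2\le\theta+o(1)$, and $\mathbb E_Oj=O(\theta^2)$ for large $p$.

*Conclusion.* An $\ell$-Lipschitz function $j$ on $SO(q)$ satisfies $\log\mathbb Ee^{n(j-\mathbb Ej)}=O(n^2\ell^2/q)$ [Mec19, Chapter 5]. So (A.1) is at most $e^{O(\theta p)}$. Since $\mathbb P(\mathcal A)=\bar P(\mathcal A)$, Cauchy–Schwarz finishes the proof. ∎

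Choose $\theta$ with $C_1\theta<c_1/4$. Suppose $y_N\in\mathcal O$, and take $e'\in\mathcal N$ within $\theta$ of $\mathsf Sy_{N_1}$. We have $\Psi_{\mathsf Sy_{N_1}}(\operatorname{diag}(Q,0))=\Psi_{\mathsf Sy_N}(Q)$, and $\mathrm{kl}(\cdot\|\eta)$ is Lipschitz on $[\beta\eta,1-\beta\eta]$. Therefore $v_{e'}(\alpha)\ge3v-O(\theta)>2v$, once $\theta$ is small. By Lemma A.2, the test accepts with probability at most $e^{-c_1p/4}$.

For acceptance, let $\mathcal T$ consist of the functions $(T_{c^2}\psi)(U,N_1^\top Z)$, where $|\psi|\le1$ and $N_1$ is any $K$-frame. The functions $T_{c^2}\psi$ are totally bounded and uniformly Lipschitz, so $\mathcal T$ has the required nets. With tolerance $\tau=\theta^2$, every $N_1$ satisfies
$$\|\mathsf Sy_{N_1}-\eta\|_2^2\le\mathbb E[(y-\eta)\,T_{c^2}(y_{N_1}-\eta)]\le\theta^2.$$
Lemma A.2 with $e'=\eta$ bounds the rejection probability by $e^{-c_1p/4}$. This proves part 3. ∎

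## B Lower bounds

### B.1 Reduction to testing

Fix an allocation $e$ and a triple $(f,g,A)$ with $\gamma=\mathbb E[(2e-1)D]>\varepsilon$. Replace $e$ by $(1-\beta)e+\beta\eta$, with $\beta>0$ small enough to keep $\gamma>\varepsilon$. This increases neither $\kappa$ nor $\lambda$. Write $P_N=P^e_N$, so that $P_N\ge\beta P_0$, and $\Lambda_n=\Lambda^e_n$.

Give each example the label $Y=(-1)^Ef(U)$. The law $P_0$ satisfies the completeness promise, and every predictor has risk at least $\eta$ under it. Under $P_N$ we have $\mathrm{OPT}\le\eta-\gamma$.

Run an $m$-sample verifier against the honest prover for $P_0$, which can be simulated without data. Declare "null" if it outputs a predictor whose empirical risk on $\ell$ fresh examples is at least $\eta-(\gamma-\varepsilon)/2$. This tests $P_0$ against every $P_N$ using $n=m+\ell$ samples. By Hoeffding's inequality, both errors are at most
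$$\delta'=\delta+e^{-\ell(\gamma-\varepsilon)^2/2}.\tag{B.1}$$
Cauchy–Schwarz on the rejection region gives, for $\delta'<1$,
$$\frac{(1-\delta')^2}{\delta'}\le\mathbb E_0\Lambda_n^2=\mathbb E\,\mathcal K(C)^n,\qquad\mathcal K(C)=1+\mathbb E[b(U,G)b(U,G')]\ge0.\tag{B.2}$$
Here $C$ is a Haar overlap, and $G,G'$ have cross-covariance $C$. Use the singular value decomposition to write $G$ and $G'$ as conditionally independent noisy versions of a common Gaussian. Cauchy–Schwarz then gives
$$|\mathcal K(C)-1|\le\|b_{(CC^\top)^{1/2}}\|_2\,\|b_{(C^\top C)^{1/2}}\|_2.\tag{B.3}$$
This is at most $\|C\|$, and at most $\|C\|^2$ if $\mu_e=0$.

### B.2 Orders of growth and impossibility

Take $J>(\gamma-\varepsilon)^{-2}$ mutually orthogonal frames $N_j$. The functions $e(U,N_j^\top Z)-\eta$ are orthogonal, so their average has norm at most $J^{-1/2}$. For every predictor $h$,
$$\operatorname{err}_{P_{N_j}}(h)-\operatorname{err}_{P_0}(h)=\mathbb E[(e(U,N_j^\top Z)-\eta)\,hf].$$
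Hence every predictor is incorrect under some $P_{N_j}$. For some $j$, the honest execution under $P_0$ outputs a predictor incorrect for $P_{N_j}$ with probability at least $3/(4J)$. Since $P_{N_j}\ge\beta P_0$, soundness gives $\delta\ge3\beta^m/(4J)$. Thus
$$m\ge\Omega(L)-O(1).\tag{B.4}$$

Next take $\ell=O(L)$ such that $\delta'\le9\delta/8$. Then (B.2) gives $\log\mathbb E\mathcal K^n\ge L/3$. By (2.1), a small fixed $\theta$ has $\log\mathbb Ee^{\theta p|C|^2/2}\le0.1$ for large $p$. Since $n|C|\le n^2/(2\theta p)+\theta p|C|^2/2$, we get $m+O(L)\ge\Omega(\sqrt{pL})$. Together with (B.4), this yields $m=\Omega(\sqrt{dL}+L)$ for $\varepsilon<\Gamma_0$ and large $d$.

If $\varepsilon<\Gamma_1$, choose $e$ with $\mu_e=0$. Then $\mathcal K^n\le e^{n|C|^2}$, which forces $n>\theta p/2$. With (B.4), this yields $m=\Omega(d+L)$.

Finally, let $\varepsilon<\varepsilon''<\Gamma_\infty$ and fix $d\ge3k$. Suppose $m$ is finite. Proposition 3.6 supplies allocations with $\gamma>\varepsilon''$ and $\lambda(e)\to0$, and one value of $n$ achieves $\delta'\le9\delta/8$ for all of them. Almost surely $\|C\|<1$, so (3.1) and (B.3) give $\mathcal K(C)\to1$. Dominated convergence gives $\mathbb E\mathcal K^n\to1$, contradicting (B.2).

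### B.3 The square-root constant

Let $\varepsilon>\Gamma_1$. Put $M=\mathbb E\mu_e\mu_e^\top$ and $\kappa=|M|>0$. Let $n=\lceil s\sqrt p\rceil$ and $\omega=s\kappa/\sqrt2$.

Hermite expansion gives $\mathcal K(C)=1+\langle C,M\rangle+O(|C|^2)$. The variables $\mathcal K^n$ are uniformly integrable, since $\mathbb Ee^{2n|C|}$ is bounded by (2.1). Hence $\mathbb E_0\Lambda_n^2\to e^{\omega^2}$.

Use the statistic of Section A.2. Under both $P_0$ and $P_N$ we have $\Sigma=M$, while $B=0$ and $B=NM$ respectively. By Lemma A.1, $T=s\hat S/(\sqrt2\kappa)$ converges to $N(0,1)$ under $P_0$ and to $N(\omega,1)$ under the mixture. For bounded continuous $h$ and a standard normal $G$, expanding the square gives
$$\mathbb E_0(\Lambda_n-h(T))^2\longrightarrow\mathbb E\big(e^{\omega G-\omega^2/2}-h(G)\big)^2.$$
The right side can be made arbitrarily small. So $\Lambda_n$ converges in law under $P_0$ to $e^{\omega G-\omega^2/2}$, and the least sum of testing errors, $\mathbb E_0\min(1,\Lambda_n)$, tends to $2\overline\Phi(\omega/2)$.

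If $s>\liminf m/\sqrt p$, then $\ell=n-m\to\infty$ along a subsequence, and (B.1) forces $\delta\ge\overline\Phi(\omega/2)$. Optimizing over $e$ gives
$$\liminf_{d\to\infty}\frac m{\sqrt d}\ge\frac{2\sqrt2\;\overline\Phi^{-1}(\delta)}{\kappa_*(\varepsilon)}.$$
Since $\overline\Phi^{-1}(\delta)\sim\sqrt{2L}$, this is the lower bound in part 2 of the theorem.

### B.4 The linear constant

Let $\lambda=\lambda(e)<\infty$, $\alpha\lambda<1$ and $n=\lfloor\alpha p\rfloor$. Draw the data from $P_N$ with $N$ uniform. Let $\Lambda_n^{\zeta}$ be the part of the integral defining $\Lambda_n$ taken over frames $N'$ with $|N^\top N'|\le\zeta$.

The ratio $\Lambda_n^\zeta/\Lambda_n$ is the posterior mass of those frames. Since $v_e(\alpha')=0$ whenever $\alpha'\lambda<1$, Proposition C.1(a) shows that this ratio tends to one in probability.

Lemma 3.3 gives $\|b_Q\|_2^2\le\lambda|Q|^2/2+O(|Q|^3)$. So (B.3) gives $\mathcal K(C)-1\le(\lambda+O(\zeta))|C|^2/2$ for $|C|\le\zeta$. For small $\zeta$, (2.1) now shows that
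$$\mathbb E\Lambda_n^\zeta=\mathbb E\big[\mathcal K(C)^n\mathbf 1\{|C|\le\zeta\}\big]=O(1).$$
Thus $\Lambda_n$ is bounded in probability under the mixture $\bar P$.

For every event $\mathcal A$ and every $a>0$, we have $\bar P(\mathcal A)\le\bar P(\Lambda_n>a)+aP_0^n(\mathcal A)$. Hence no test has both errors tending to zero, even along a subsequence. By (B.1), $\liminf m/d\ge\alpha$ when $\delta\to0$. Optimizing over $\alpha$ and $e$ completes the proof of Theorem 3.1. ∎

## C The free energy of a hidden frame

**Proposition C.1.** *Let $e$ be a channel of rank $r$ with values in a compact subset of $(0,1)$. Draw a uniform frame $N$, and then $n=\lfloor\alpha p\rfloor$ samples from $P^e_N$.*

*(a) If $v_e(\alpha')=0$ for some $\alpha'>\alpha$, then $N^\top N'\to0$ in probability, where $N'$ is drawn from the posterior.*

*(b) If $e(u,\cdot)$ has uniformly bounded derivatives up to order four, then $p^{-1}\mathbb E\log\Lambda^e_n\to v_e(\alpha)$.*

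### C.1 Side information

Write $\Psi=\Psi_e$. Observe $n=tp$ samples together with $Y=\sqrt p\,NR^{1/2}+W$, where $R\succeq0$ and $W$ is a standard Gaussian matrix. Let $\Lambda$ be the likelihood ratio of these data with respect to $P_0^n$ and pure noise. Put $F_p(t,R)=p^{-1}\mathbb E\log\Lambda$, interpolated linearly in $t$. Let $\langle\cdot\rangle$ denote posterior averaging, and put $M=\langle N\rangle$.

The matrix I-MMSE identity and concavity of mutual information in the signal-to-noise matrix [RPD18] say that $F_p$ is convex in $R$, with $\nabla_RF_p=\frac12\mathbb E[M^\top M]$. By the chain rule, its slope in $t$ is
$$\mathbb E\,\mathrm{kl}\big(\langle e(U,N^\top Z)\rangle\,\|\,\eta\big)\in[0,\log(1/\eta)],\tag{C.1}$$
where $(U,Z)$ is fresh. This slope is nondecreasing in $n$ by Jensen's inequality. The $F_p$ are thus uniformly Lipschitz. It suffices to study a locally uniform subsequential limit $F$, which is convex in $t$ and in $R$ separately.

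Given $N$, one sample changes $\log\Lambda$ by $O(1)$, and $\log\Lambda$ is $O(\sqrt p)$-Lipschitz in $W$. Its conditional law does not depend on $N$. The Efron–Stein and Gaussian Poincaré inequalities give $\operatorname{Var}\log\Lambda=O(p)$.

The initial value is
$$F(0,R)=\psi(R):=\tfrac12\big(\operatorname{tr}R-\log\det(I+R)\big)=\max_Q\big[\tfrac12\operatorname{tr}(RQ)-H(Q)\big].$$
Indeed, $pF_p(0,R)=\frac p2\operatorname{tr}R-I(N;Y)$. Gaussian maximum entropy gives $I(N;Y)\le\frac p2\log\det(I+R)$. Conversely, the frame $Y(Y^\top Y)^{-1/2}$ has overlap with $N$ converging to $(R(I+R)^{-1})^{1/2}$. If $N$ and $Y$ were independent, the Haar density would give a shrinking neighborhood of this value probability at most $\det(I+R)^{-p/2}e^{o(p)}$. Data processing gives the matching lower bound on $I(N;Y)$.

### C.2 The differential equation

**Lemma C.2.** *If $F(t,\cdot)$ is differentiable at $R\succ0$ with gradient $Q/2$, then $\partial_t^-F\le\Psi(Q)\le\partial_t^+F$ at $(t,R)$.*

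*Proof.* Convexity gives $\mathbb EM^\top M\to Q$. Fix a unit vector $x$, and additionally observe $s\sqrt p\,Nx+B_s$ for $0\le s\le h$, where $B$ is a Brownian motion. By sufficiency, observing up to time $s$ is equivalent to replacing $R$ by $R+sxx^\top$.

Let $m_s$ and $\Omega_s$ be the posterior mean and covariance of $Nx$, and put $q(s)=\mathbb E|m_s|^2$. Differentiability and convexity give
$$\lim_{h\to0}\limsup_{p\to\infty}\,(q(h)-q(0))=0.\tag{C.2}$$
With innovation process $\tilde B$, the filtering equations are
$$dm_s=\sqrt p\,\Omega_s\,d\tilde B_s,\qquad d\log\Lambda=\tfrac p2|m_s|^2ds+\sqrt p\,m_s\cdot d\tilde B_s.$$
Since $m_s$ is a martingale in the unit ball, the second equation gives
$$\mathbb E\Big||m_0|^2-\frac2{ph}\big(\log\Lambda|_{s=h}-\log\Lambda|_{s=0}\big)\Big|\le2\sqrt{q(h)-q(0)}+\frac2{\sqrt{ph}}.$$
By (C.2) and the variance bound, $|Mx|^2$ concentrates. Polarization gives $M^\top M\to Q$ in probability.

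The first equation gives $q'(s)=p\,\mathbb E|\Omega_s|^2$, so some $s\le h$ has $\mathbb E|\Omega_s|^2\le1/(ph)$. The law of total covariance then gives
$$\mathbb E|\Omega_0|\le(ph)^{-1/2}+q(h)-q(0).\tag{C.3}$$
So the posterior covariance of every column of $N$ tends to zero. For independent posterior samples $N,N'$, the three matrices $N^\top N'$, $N^\top M$ and $M^\top M$ therefore all tend to $Q$.

Let $a(C)=\mathbb E[e(U,G)e(U,G')]$, where $G,G'$ have cross-covariance $C$. This function is continuous, by Hermite expansion. Given the data, the squared $L^2$ distance between $\langle e(U,N^\top Z)\rangle$ and $\mathbb E_{G'}e(U,M^\top Z+(I-M^\top M)^{1/2}G')$ equals
$$\langle a(N^\top N')\rangle-2\langle a(N^\top M)\rangle+a(M^\top M),$$
which tends to zero. Hence (C.1) tends to $\Psi(Q)$, and convexity in $t$ finishes the proof. ∎

### C.3 The upper bound

Put $v=v_e(\alpha)$. For small $\beta>0$, define
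$$\mathcal G_\beta(t,R)=s\psi(R/s)+tv/\alpha,\qquad s=1-\beta-t/\alpha.$$
With $Q_1=2\nabla_R\mathcal G_\beta$, Legendre duality gives $\partial_t\mathcal G_\beta=(H(Q_1)+v)/\alpha\ge\Psi(Q_1)$.

Consider $F-\mathcal G_\beta-\beta t-\beta\operatorname{tr}R^{-1}$ on $0\le t\le(1-2\beta)\alpha$ and $R\succ0$. We have $F\le\psi+O(1)$, and $s\psi(R/s)-\psi(R)\to\infty$ as $|R|\to\infty$, uniformly in this range of $t$. So the maximum is attained.

Suppose it is attained at $t>0$. The convex function $F(t,\cdot)$ is touched from above by a smooth function there, so it is differentiable, with $2\nabla_RF=Q_1-2\beta R^{-2}\preceq Q_1$. Lemma C.2 gives $\partial_t^-F\le\Psi(Q_1)$. Maximality gives $\partial_t^-F\ge\Psi(Q_1)+\beta$, a contradiction.

So the maximum occurs at $t=0$, where it is negative. Letting $\beta\to0$ gives
$$F\le\mathcal G_0\qquad(t<\alpha).\tag{C.4}$$

For part (a), apply (C.4) with $\alpha'$ in place of $\alpha$. It gives $0\le F(\alpha,R)=O(|R|^2)$. By convexity, $\limsup_pq(h)=O(h)$ at $R=0$. Thus $M\to0$, and (C.3) shows that two posterior samples have overlap tending to zero. The true frame and one posterior sample have the same joint law as two posterior samples.

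### C.4 The lower bound

Under the hypothesis of (b), two applications of the heat equation show that $\nabla\Psi$ is Lipschitz on $0\preceq Q\preceq I$. Let $Q_*$ attain $v$, and put $R_*=Q_*(I-Q_*)^{-1}=2\nabla H(Q_*)$.

We first check that $\alpha\nabla\Psi(Q_*)=R_*/2$. Optimality says that $J=R_*/2-\alpha\nabla\Psi(Q_*)$ satisfies $J\succeq0$ and $JQ_*=0$. On $\ker Q_*$ the quadratic form of $J$ is nonpositive, because $R_*$ vanishes there and $\nabla\Psi\succeq0$. So $J=0$.

Let $s=1-t/\alpha$. For almost every $R^\circ\succ0$, the Lipschitz function $F$ is differentiable at $(t,sR^\circ)$ for almost every $t$. Take such an $R^\circ$ near $R_*$, and put
$$Q^\circ=R^\circ(I+R^\circ)^{-1},\qquad Q=2\nabla_RF(t,sR^\circ),\qquad\Delta(t)=(\mathcal G_0-F)(t,sR^\circ).$$
We have $\Delta(0)=0$. Lemma C.2, Taylor's theorem at $Q_*$, and the identity $v-\psi(R_*)=\alpha\Psi(Q_*)-\frac12\operatorname{tr}(R_*Q_*)$ give
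$$\alpha\Delta'=v-\psi(R^\circ)-\alpha\Psi(Q)+\tfrac12\operatorname{tr}(R^\circ Q)\le O(|Q-Q_*|^2)+O(|R^\circ-R_*|).$$

Evaluate (C.4) at $sR^\circ+s(Q-Q^\circ)$, which is positive semidefinite since $R^\circ\succeq Q^\circ$. Convexity of $F$ and the bound $\nabla^2\psi\le1/2$ give
$$0\le\Delta-\tfrac s2|Q-Q^\circ|^2+\tfrac s4|Q-Q^\circ|^2.$$
Hence $|Q-Q^\circ|^2\le4\Delta/s$, and $\Delta'\le O(\Delta/s)+O(|R^\circ-R_*|)$.

Apply Grönwall's inequality and let $R^\circ\to R_*$. This shows that $F=\mathcal G_0$ at $(t,sR_*)$ for every $t<\alpha$. Letting $t\to\alpha$ gives $F(\alpha,0)=v$. ∎

## D Halfspace exponents

Let the competitor make angle $\theta$ with the anchor, so that $\mathbb ED=\theta/\pi$. For acute $\theta$, put $u=|U|\cot\theta$ and replace $G$ by $\operatorname{sign}(U)G$. This changes neither $\kappa$ nor $\lambda$, and it makes $D=\mathbf 1\{G<-u\}$.

Let $F_\eta(u)$ be the largest conditional improvement subject to $\mathbb Ee=\eta$ and $\mathbb E[Ge]=0$. Let $J_1(\theta)$ and $J_0(\theta)$ be the best improvements at angle $\theta$ with and without the first-moment constraint. We use the following results of [Che26, Section 3.1 and Appendix D].

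1. $J_1(\theta)=2\tan\theta\int_0^\infty\varphi(u\tan\theta)F_\eta(u)\,du$. The optimum is attained measurably, and $|F_\eta|\le\overline\Phi$.
2. The integral $\int_0^\infty F_\eta$ has the sign of $\eta-\eta_\dagger$, and $\eta_\dagger<1/4$. For $\eta<1/4$, the function $F_\eta$ is negative before a single point $u_0$ and positive after it.
3. If $\eta<\eta_\dagger$, then $J_1(\theta)\le-c\theta$. If $\eta>\eta_c$, then $J_0(\theta)\ge c\theta$ for small $\theta$.
4. For $u\ge0$ and $\mathbb Ee=\eta$, the conditional improvement is at most $F_\eta(u)+2|\mathbb E[Ge]|\,\mathbf 1\{u<\overline\Phi^{-1}(\eta/2)\}$.

*Proof of Corollary 3.2.* Constants $c,C>0$ below depend on $\eta$.

**The case $\eta_c<\eta\le\eta_\dagger$.** Only angles $\theta\le2\pi\eta<\pi/2$ can give a positive improvement. At $\eta=\eta_\dagger$, facts 1 and 2 give
$$J_1(\theta)=2\tan\theta\int_0^\infty\big[\varphi(u\tan\theta)-\varphi(u_0\tan\theta)\big]F_\eta(u)\,du<0.$$
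By dominated convergence,
$$\frac{J_1(\theta)}{\theta^3}\longrightarrow-\varphi(0)\int_0^\infty(u^2-u_0^2)F_\eta(u)\,du<0\qquad(\theta\to0).$$
So $J_1(\theta)\le-c\theta^j$ on the relevant range, with $j=3$ at $\eta_\dagger$ and $j=1$ below it.

The event in fact 4 has probability $O(\theta)$. By Cauchy–Schwarz, an improvement greater than $\varepsilon$ requires $\varepsilon+c\theta^j\le C\sqrt{\theta\kappa(e)}$. Minimizing over $\theta$ gives $\kappa_*(\varepsilon)\ge c\varepsilon^{2-1/j}$.

For the converse, let $e_0$ attain $J_0(\theta)$ and be constant on each of $\{D=1\}$ and $\{D=0\}$ given $U$. Its conditional first moment is at most $\varphi(u)$ in absolute value, so $\kappa(e_0)=O(\theta)$. Below $\eta_\dagger$, take $\theta=C\varepsilon$.

At $\eta_\dagger$, let $e_1$ attain $J_1(\theta)$ and use $\beta e_0+(1-\beta)e_1$. Its gain is at least $c\beta\theta-C\theta^3$, and its $\kappa$ is $O(\beta^2\theta)$. Choosing $\theta=\varepsilon^{1/3}$ and $\beta$ a large multiple of $\varepsilon^{2/3}$ gives $\kappa_*(\varepsilon)=O(\varepsilon^{5/3})$.

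**The case $\eta>\eta_\dagger$.** Use $e_1$ where $u\le u_1$, and the constant $\eta$ elsewhere. By facts 1 and 2, a large fixed $u_1$ gives gain at least $c\theta$ for small $\theta$. This allocation has $\mu_e=0$ and $\|b\|_2^2=O(\theta)$. With $\theta=C\varepsilon$, Lemma 3.3 gives $\lambda_*(\varepsilon)=O(\varepsilon)$.

For the converse, put $a=1-2\eta$ and $\rho=\cos(a/4)$, and let $T_\rho$ act on $G$ only. Replacing $G$ by a $\rho$-correlated copy rotates the competitor by at most $a\theta/4$. Hence $\mathbb E|D-T_\rho D|\le a\theta/(4\pi)$ for every $\theta\in[0,\pi]$. With $x=\|T_\rho(e-\eta)\|_2$, we obtain
$$\mathbb E[(2e-1)D]=2\mathbb E[(e-\eta)D]-\frac{a\theta}\pi\le2x\sqrt{\frac\theta\pi}-\frac{a\theta}{2\pi}\le\frac{2x^2}a.$$
By (3.1), gain greater than $\varepsilon$ forces $\Psi_e(\rho^2)\ge a\varepsilon$. Therefore $\lambda_*(\varepsilon)\ge a\varepsilon/H(\rho^2)$. ∎
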